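\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{observation}[theorem]{Observation}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Core Stability up to a Factor of Two in FEN-Hedonic Games with Additive Distance-Based Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a hedonic game with distance-based preferences, players rate a coalition by how far it is from their ideal one. Such games can have an empty core. We consider distances that are weighted sums over missing friends and present enemies, which covers the Kendall-tau model of Rey and Rey as well as every additively separable game. We show that there always is a Pareto-optimal coalition structure in which no coalition can more than halve the distance of each of its members. Neither symmetry nor a degree bound is needed. Every sequence of such deviations terminates, and for termination the factor~$2$ is optimal. For existence, the best factor lies between the golden ratio and~$2$. It is exactly~$2$ if coalition sizes may be capped and deviators may use lotteries. Without caps, stability up to a factor of $\min\{d,\mathcal{O}(\log n)\}$ can be achieved in polynomial time, where each of the $n$ players knows at most $d$ others.
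\end{abstract}

\section{Introduction}
Hedonic games \citep{BKS01,BJ02} describe players who split into coalitions and care only about the members of their own. The standard notion of stability against groups is the core: no set of players should prefer to leave and work together. For additively separable preferences, in which players add up values for their partners, the core can be empty. Moreover, no approximation factor helps in general if it is applied to these values (Example~\ref{ex:values}).

\citet{RR22} propose to evaluate coalitions by dissatisfaction. Players rank the friends and enemies they know, and a coalition is rated by a directed Hausdorff--Kendall-tau distance from this ranking. They study deviations of single players and leave the core, other norms, and an unbounded number of known players for future work.

Their distances induce additively separable preferences, so they may look like a mere change of scale. The change matters, however, because zero now stands for a player's ideal coalition and no longer for being alone. The key idea of this paper is that on this scale group stability can always be achieved up to a factor of two. This holds for all additively separable games, however asymmetric the players' opinions are.

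\subsection{Related Work}
Deciding whether the core of an additively separable game is non-empty is $\Sigma_2^p$-complete \citep{Woe13}, even for symmetric games of bounded degree \citep{Pet17}. Existence is guaranteed in special classes, such as friend-oriented and enemy-oriented games \citep{DBHS06}, friend-oriented games with neutral players \citep{OBI17}, and top responsive games \citep{AR04}. \citet{BBK23} obtain convergence of core dynamics by letting the values change over time.

Closest to our question are relaxations of the core. \citet{FMM21} require deviators to increase their utility by some factor and show that the factor~$2$ suffices in symmetric fractional hedonic games. \citet{DP24} relate this notion to stability against small coalitions in a larger family of symmetric games. \citet{FFKV23} allow a small fraction of the coalitions to block. \citet{CMS24} apply a factor to losses, as we do, but in metric clustering with a prescribed number of clusters. To the best of our knowledge, no constant-factor guarantee for the core has been known that holds in all additively separable games.

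For symmetric weights, a player's distance is the weight of their disagreements in the sense of correlation clustering \citep{BBC04}; see \citet{FLN15} for deviations of single players in such a setting. In the symmetric case, our upper bound is a variant of the welfare argument by which \citet{BJ02} establish Nash stability. That argument fails without symmetry. We restore it for group deviations by weighting the players with a stationary distribution, a device that is familiar from the spectral theory of directed graphs \citep{Chu05}. Our main algorithm uses region growing \citep{GVY96}, as does the approximation of correlation clustering by \citet{DEFI06}. Its treatment of large weights before small ones is inspired by \citet{CFGS11}.

\subsection{Contribution}
In Section~\ref{sec:model} we define the $\alpha$-core, in which a coalition only blocks if it reduces each member's distance by a factor of more than~$\alpha$. Section~\ref{sec:upper} contains our main result, Theorem~\ref{thm:main}. For additive distances, deviations with factor~$2$ always converge, and some Pareto-optimal coalition structure withstands them even if deviators use lotteries. This remains true under constraints that are inherited by subsets, such as a cap on the coalition size. We also derive factors for other norms.

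In Section~\ref{sec:lower} we give lower bounds. The table shows the infimum of the factors~$\alpha$ for which the respective property holds in all games with additive distances.
\begin{center}
\begin{tabular}{lcc}
\hline
 & no constraints & with a size cap\\
\hline
all sequences of deviations terminate & $2$ & $2$\\
some outcome is not blocked by a lottery & in $[1.618,2]$ & $2$\\
some outcome is not blocked by a coalition & in $[1.618,2]$ & in $[1.801,2]$\\
\hline
\end{tabular}
\end{center}
The lower bounds without constraints already hold in the Kendall-tau model. We do not close the three remaining gaps. In Section~\ref{sec:algo} we show that, without constraints, outcomes in the $d$-core and in the $\mathcal{O}(\log n)$-core can be found in polynomial time.

\section{Preliminaries}
We first fix the notation for hedonic games and then describe the distances.

\subsection{Hedonic Games}
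Let $N$ be a set of $n$ players. A \emph{coalition} is a non-empty subset of $N$, and a \emph{coalition structure} $\Gamma$ is a partition of $N$ into coalitions. We write $\Gamma(i)$ for the coalition of player~$i$. In a hedonic game, each player~$i$ has a preference order over the coalitions containing~$i$. A coalition $S$ \emph{blocks} $\Gamma$ if each $i\in S$ prefers $S$ to $\Gamma(i)$, and the \emph{core} consists of the structures that are not blocked. A \emph{deviation} of $S$ turns $\Gamma$ into
\[
 \Gamma^S=\{S\}\cup\{C\setminus S\mid C\in\Gamma,\ C\not\subseteq S\}.
\]
A structure is \emph{Pareto-optimal} if no other one is at least as good for all players and better for one.

We allow a game to specify a family of \emph{feasible} coalitions that contains all singletons and is closed under taking non-empty subsets. In that case, only feasible coalitions may occur in structures or deviate. Note that $\Gamma^S$ then consists of feasible coalitions again. An example is a \emph{size cap}, which bounds the number of members. A game is \emph{unconstrained} if all coalitions are feasible.

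\subsection{Distance Measures}
Each player~$i$ has disjoint sets $N_i^+,N_i^-\subseteq N\setminus\{i\}$ of \emph{friends} and \emph{enemies} and is neutral towards everyone else (the FEN encoding). Let $d\geq1$ be an upper bound on $\lvert N_i^+\cup N_i^-\rvert$ for all~$i$. We do not assume $d$ to be constant. Each friend or enemy $j$ of $i$ has a weight $w_{ij}>0$. The \emph{distance} of a coalition $C\ni i$ is $\delta_i(C)=\delta_i^+(C)+\delta_i^-(C)$, where
\[
 \delta_i^+(C)=\sum_{j\in N_i^+\setminus C}w_{ij},\qquad
 \delta_i^-(C)=\sum_{j\in N_i^-\cap C}w_{ij}.
\]
Smaller distances are preferred. We call this a \emph{game with additive distances}.

In the model of \citet[Section~3.3]{RR22}, player~$i$ ranks friends and enemies by a weak order $\unrhd_i$. Their characterization states that the resulting distance is of the form above with
\begin{equation}\label{eq:kendall}
 w_{ij}=\begin{cases}
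 1+\lvert\{b\in N_i^+\mid j\rhd_i b\}\rvert & \text{for } j\in N_i^+,\\
 1+\lvert\{f\in N_i^-\mid f\rhd_i j\}\rvert & \text{for } j\in N_i^-.
 \end{cases}
\end{equation}
We refer to unconstrained games with these weights as \emph{Kendall-tau games}.

In an \emph{additively separable} game, player~$i$ maximizes $v_i(C)=\sum_{j\in C\setminus\{i\}}v_i(j)$ for given real numbers $v_i(j)$. Let $j$ be a friend if $v_i(j)>0$ and an enemy if $v_i(j)<0$, and let $w_{ij}=\lvert v_i(j)\rvert$. This gives the following.

\begin{observation}
Every additively separable game is a game with additive distances, where $\delta_i(C)=\max_{D\ni i}v_i(D)-v_i(C)$ and $D$ ranges over all subsets of $N$ containing $i$.
\end{observation}

\section{The Model}\label{sec:model}
We assume that players only leave their coalitions for a substantial reduction of their dissatisfaction. We also consider deviators who draw a coalition at random, so that they can share the disadvantages among themselves.

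\begin{definition}
Let $\alpha\geq1$. A coalition $S$ \emph{$\alpha$-blocks} $\Gamma$ if $\alpha\,\delta_i(S)<\delta_i(\Gamma(i))$ for each $i\in S$. Its deviation is then an \emph{$\alpha$-deviation}. The \emph{$\alpha$-core} is the set of structures that no coalition $\alpha$-blocks.

A \emph{lottery}, i.e., a probability distribution $\lambda$ over feasible coalitions, \emph{$\alpha$-blocks} $\Gamma$ if
\[
 \sum_{S\ni i}\lambda(S)\bigl(\delta_i(\Gamma(i))-\alpha\,\delta_i(S)\bigr)>0
\]
for each player $i$ who belongs to some coalition in the support of $\lambda$.
\end{definition}

The $1$-core is the core. Since a single coalition is a special lottery, stability against lotteries is the stronger requirement. Two related relaxations fail for every factor. For Nash stability, let one player like another who dislikes them in return. Then one of the two can always move from distance~$1$ to distance~$0$. For the core with a factor on values, we use a well-known type of five-player cycle (see, e.g., \citealp{PE15}).

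\begin{example}\label{ex:values}
Let $\alpha\geq1$ and $N=\mathbb{Z}_5$. Let $v_i(i+1)=\alpha+1$ and $v_i(i-1)=1$, and let all other values be $-\alpha-3$. For each $\Gamma$, some coalition $S$ satisfies $v_i(S)>\alpha\,v_i(\Gamma(i))$ for all $i\in S$. Indeed, if two non-adjacent players are together, either of them can leave alone. Otherwise, some player $i$ is alone and we can take $S=\{i-1,i\}$.
\end{example}

The obstacle to an existence proof is that a deviation can harm the players who are left behind much more than it helps the deviators.

\begin{example}\label{ex:running}
Consider three players with friendships $w_{12}=1$, $w_{21}=3$, $w_{23}=1$, and $w_{32}=10$, where player~$1$ regards player~$3$ as an enemy with $w_{13}=5$. In $\Gamma=\{\{1\},\{2,3\}\}$ the distances are $(1,3,0)$. The coalition $\{1,2\}$ $2$-blocks $\Gamma$, and its deviation leads to the distances $(0,1,10)$. Their sum rises from $4$ to $11$.
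\end{example}

\section{Existence and Convergence}\label{sec:upper}
Multiplying all weights of one player by a positive number does not change which coalitions $\alpha$-block. We use this freedom to make the harm done to outsiders comparable to the deviators' own distances.

\subsection{Balancing the Players}
The \emph{friendship graph} has an arc $(i,j)$ for each $j\in N_i^+$. Let $K_1,\dots,K_r$ be its strongly connected components, ordered such that the friends of each player in $K_k$ lie in $K_1\cup\dots\cup K_k$.

\begin{lemma}\label{lem:balance}
There are numbers $\pi_i>0$, $i\in N$, such that for each component $K$ and each $T\subseteq K$,
\begin{equation}\label{eq:balance}
 \sum_{i\in K\setminus T}\ \sum_{j\in N_i^+\cap T}\pi_iw_{ij}
 =\sum_{i\in T}\ \sum_{j\in N_i^+\cap(K\setminus T)}\pi_iw_{ij}.
\end{equation}
For rational weights they can be computed in polynomial time.
\end{lemma}
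\begin{proof}
If $K=\{i\}$, let $\pi_i=1$. Otherwise, $W_i=\sum_{j\in N_i^+\cap K}w_{ij}$ is positive for each $i\in K$. The transition probabilities $w_{ij}/W_i$ on the friendship arcs within $K$ define an irreducible Markov chain. It has a unique stationary distribution $\sigma$, which is positive and is the solution of a system of linear equations. Let $\pi_i=\sigma_i/W_i$. If each friendship arc $(i,j)$ within $K$ carries the flow $\pi_iw_{ij}$, then both the inflow and the outflow of a player $j$ equal $\sigma_j$. Summing over $j\in T$ and cancelling the arcs within $T$ yields~\eqref{eq:balance}.
\end{proof}

We define a potential $\Phi=(\Phi_1,\dots,\Phi_r)$ by
\[
 \Phi_k(\Gamma)=\sum_{i\in K_k}\pi_i\,\delta_i(\Gamma(i))
\]
and compare its values lexicographically, starting with $\Phi_1$.

\begin{example}
In Example~\ref{ex:running} there is one component, and we can take $\pi=(30,10,1)$. The deviation of $\{1,2\}$ lowers the potential from $60$ to $20$.
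\end{example}

\subsection{The Effect of a Deviation}
\begin{lemma}\label{lem:potential}
Let $\Gamma$ be a coalition structure, $S$ a coalition, and $k$ the least index for which $T=S\cap K_k$ is non-empty. Then $\Phi_l(\Gamma^S)\leq\Phi_l(\Gamma)$ for all $l<k$, and
\[
 \Phi_k(\Gamma^S)-\Phi_k(\Gamma)\leq\sum_{i\in T}\pi_i\bigl(2\delta_i^+(S)+\delta_i^-(S)-\delta_i(\Gamma(i))\bigr).
\]
\end{lemma}
\begin{proof}
A player $i\notin S$ passes from $\Gamma(i)$ to $\Gamma(i)\setminus S$. This does not increase $\delta_i^-$, and it increases $\delta_i^+$ by at most $\sum_{j\in N_i^+\cap S}w_{ij}$. For $l<k$, the players in $K_l$ are not in $S$ and have no friends in $S$. This proves the first claim.

If a player in $K_k\setminus T$ has a friend in $S$, this friend lies in $T$. Hence, these players together add at most the left-hand side of~\eqref{eq:balance} to $\Phi_k$. The right-hand side of~\eqref{eq:balance} only counts friends of players in $T$ who are not in $S$, so it is at most $\sum_{i\in T}\pi_i\delta_i^+(S)$. The players in $T$ change $\Phi_k$ by $\sum_{i\in T}\pi_i(\delta_i(S)-\delta_i(\Gamma(i)))$. Adding both parts gives the second claim.
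\end{proof}

\begin{theorem}\label{thm:main}
In every game with additive distances, with or without feasibility constraints, the following holds.
\begin{enumerate}
 \item Every sequence of $2$-deviations is finite. More generally, every sequence of deviations is finite in which each member $i$ of the deviating coalition $S$ satisfies
 \begin{equation}\label{eq:justified}
  2\delta_i^+(S)+\delta_i^-(S)<\delta_i(\Gamma(i))
 \end{equation}
 for the current structure $\Gamma$.
 \item There is a Pareto-optimal coalition structure that is not $2$-blocked by any lottery. In particular, the $2$-core is non-empty.
\end{enumerate}
\end{theorem}
\begin{proof}
Every $2$-deviation satisfies~\eqref{eq:justified}. By Lemma~\ref{lem:potential}, a deviation satisfying~\eqref{eq:justified} decreases $\Phi$ lexicographically. As there are finitely many structures, the first statement follows.

For the second statement, let $\Gamma$ minimize $\Phi$. It is Pareto-optimal because all $\pi_i$ are positive. Let $\lambda$ be a lottery, and let $k$ be the least index such that $K_k$ meets a coalition in its support. Consider such a coalition $S$. By Lemma~\ref{lem:potential}, its deviation increases none of $\Phi_1,\dots,\Phi_{k-1}$. Minimality thus implies $\Phi_k(\Gamma^S)\geq\Phi_k(\Gamma)$, and the lemma yields
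\[
 \sum_{i\in S\cap K_k}\pi_i\bigl(\delta_i(\Gamma(i))-2\delta_i(S)\bigr)\leq0.
\]
The same inequality is trivial if $S$ does not meet $K_k$. Averaging over $\lambda$, we obtain
\[
 \sum_{i\in K_k}\pi_i\sum_{S\ni i}\lambda(S)\bigl(\delta_i(\Gamma(i))-2\delta_i(S)\bigr)\leq0.
\]
If $\lambda$ $2$-blocked $\Gamma$, all inner sums would be non-negative and at least one would be positive, a contradiction.
\end{proof}

In terms of values, \eqref{eq:justified} says that each deviator gains more than the total value of their friends outside $S$. Note that the proof only uses that $\delta_i^-$ does not grow when players leave. The theorem therefore also holds if $\delta_i^-$ is any non-negative monotone function of the coalition, for instance a cost of crowding.

\subsection{Other Norms}
\citet{RR22} suggest combining $\delta_i^+$ and $\delta_i^-$ by other norms, which in general destroys additive separability. Let $\nu$ be a norm on $\mathbb{R}^2$ with $\nu(1,0)=\nu(0,1)=1$, and let
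\[
 \nu^*=\max\{2x+y\mid x,y\geq0,\ \nu(x,y)\leq1\}.
\]
For $x,y\geq0$ we have $2x+y\leq\nu^*\nu(x,y)$ and $\nu(x,y)\leq x+y$. Hence, each $\nu^*$-deviation with respect to the distances $\nu(\delta_i^+,\delta_i^-)$ satisfies~\eqref{eq:justified}.

Alternatively, we can apply a norm to the individual terms. Let $\delta_{i,p}(C)$ be the $p$-norm of the vector of weights of $i$'s missing friends and present enemies. For $1\leq p<\infty$, a $2^{1/p}$-deviation with respect to $\delta_{i,p}$ is a $2$-deviation in the game with weights $w_{ij}^p$. Theorem~\ref{thm:main} now gives the following.

\begin{corollary}\label{cor:norms}
All sequences of $\alpha$-deviations are finite, and the $\alpha$-core is non-empty,
\begin{enumerate}
 \item for the distances $\nu(\delta_i^+,\delta_i^-)$ with $\alpha=\nu^*$, which is $\sqrt5$ for the Euclidean norm and $3$ for the maximum norm, and
 \item for the distances $\delta_{i,p}$, $1\leq p<\infty$, with $\alpha=2^{1/p}$.
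\end{enumerate}
\end{corollary}

\section{Lower Bounds}\label{sec:lower}
In this section we examine how far the factor in Theorem~\ref{thm:main} can be lowered.

\subsection{Convergence}
For convergence, the factor~$2$ is exact, even for the simplest rankings.

\begin{theorem}\label{thm:cycle}
For each $1\leq\alpha<2$, there is a Kendall-tau game with an infinite sequence of $\alpha$-deviations. In this game there are no enemies and all weights are~$1$.
\end{theorem}
\begin{proof}
Choose $q\geq3$ with $2-2^{2-q}>\alpha$. There are $q$ groups $G_t$, $t\in\mathbb{Z}_q$, of $2^{q-2}$ players each. A player in $G_s$ has $2^{q-1-h}$ friends in $G_{s+h}$ for $h=1,\dots,q-1$ and is indifferent between all of them. By~\eqref{eq:kendall}, all weights are~$1$.

Let $\Gamma_t=\{G_t,N\setminus G_t\}$ and $S=N\setminus G_{t+1}$. For the players in $G_t$, the deviation of $S$ lowers the distance from $2^{q-1}-1$ to $2^{q-2}$, which is a factor of $2-2^{2-q}$. Every other member of $S$ lies in a group $G_{t-h}$ with $1\leq h\leq q-2$ and improves from $2^{q-1-h}$ to $2^{q-2-h}$. Thus, $S$ $\alpha$-blocks $\Gamma_t$. Since $\Gamma_t^S=\Gamma_{t+1}$, the deviations cycle.
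\end{proof}

As all weights are~$1$, the same games show that $2^{1/p}$ is the exact threshold for convergence in Corollary~\ref{cor:norms}.

\subsection{Existence without Constraints}
Let $\varphi=(1+\sqrt5)/2$. The next construction adapts the cycle of Example~\ref{ex:values}. Players are replaced by groups so that the required weights arise from rankings.

\begin{theorem}\label{thm:golden}
For each $1\leq\alpha<\varphi$, there is a Kendall-tau game with an empty $\alpha$-core.
\end{theorem}
\begin{proof}
Since $1+1/\varphi=\varphi$, there are integers $a,b\geq2$ with
\begin{equation}\label{eq:ab}
 a-1>\alpha b\quad\text{and}\quad a+b-2>\alpha a;
\end{equation}
it suffices to take them large with $a/b$ close to $\varphi$. Let $W=a+b$. There are five groups $G_t$, $t\in\mathbb{Z}_5$, of $2W+2$ players each. A player $i\in G_t$ has the following preferences.
\begin{itemize}
 \item The other members of $G_t$ are $i$'s best friends and are tied.
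 \item The remaining friends are $a$ players of $G_{t+1}$ and $b$ players of $G_{t-1}$, all tied.
 \item The enemies are the players in $G_{t+2}\cup G_{t-2}$, all tied.
\end{itemize}
By~\eqref{eq:kendall}, the best friends have weight $W+1$ and all other weights are~$1$. Hence, $\delta_i(G_t)=W$, $\delta_i(G_t\cup G_{t+1})=b$, and $\delta_i(G_{t-1}\cup G_t)=a$.

Assume that $\Gamma$ is in the $\alpha$-core. As $G_t$ does not $\alpha$-block, some member of $G_t$ has distance less than $2W$. Let $C_t$ be this member's coalition. It contains all but at most one of the players in $G_t$. Moreover, $C_t\neq C_{t\pm2}$, since this member would otherwise meet at least $2W+1$ enemies. Any three elements of $\mathbb{Z}_5$ include two that differ by $\pm2$. Thus, each coalition equals $C_t$ for at most two indices~$t$. As five is odd, there is an index $t$ with $C_t\neq C_{t-1}$ and $C_t\neq C_{t+1}$.

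A player in $G_s\setminus C_s$, for any $s$, misses $2W+1$ best friends and has distance greater than $W$. The coalition $C_t$ contains at most one player from each of $G_{t-1}$ and $G_{t+1}$. So all players in $G_t$ have distance at least $a+b-2$. Likewise, $C_{t-1}$ contains at most one player from $G_t$, so all players in $G_{t-1}$ have distance at least $a-1$. By~\eqref{eq:ab}, the coalition $G_{t-1}\cup G_t$ $\alpha$-blocks $\Gamma$, a contradiction.
\end{proof}

\subsection{Existence with a Size Cap}
For $0<x<1$, the \emph{ring game} $R(n,x)$ has the players $\mathbb{Z}_n$ and the size cap $n-1$. There are no enemies, and $i+h$ is a friend of $i$ with weight $x^h$ for $h=1,\dots,n-1$. We call $j$ a \emph{head} of a structure $\Gamma$ if $j-1\notin\Gamma(j)$, and we let
\[
 \rho_j=\sum_{0\leq g<n:\ j+g\in\Gamma(j)}x^g.
\]

\begin{lemma}\label{lem:ring}
If $j$ is a head of $\Gamma$ and $\alpha<\min\{1/x,\rho_j\}$, then $N\setminus\{j\}$ $\alpha$-blocks $\Gamma$.
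\end{lemma}
\begin{proof}
Let $i\neq j$ and write $j=i+h$ with $1\leq h<n$. Then $\delta_i(N\setminus\{j\})=x^h$. If one of the players $i+1,\dots,i+h-1$ is not in $\Gamma(i)$, then $\delta_i(\Gamma(i))\geq x^{h-1}$. Otherwise, $i,\dots,j-1$ all lie in $\Gamma(i)$, which differs from $\Gamma(j)$ because $j$ is a head. Each $j+g\in\Gamma(j)$ with $0\leq g<n$ then satisfies $h+g<n$ and is a missing friend of $i$ with weight $x^{h+g}$. Hence, $\delta_i(\Gamma(i))\geq x^h\rho_j$.
\end{proof}

The second part of the following proof is a calculation with periodic binary sequences, similar to those for unique expansions in non-integer bases \citep{ACS09}.

\begin{theorem}\label{thm:cap}
Let $\alpha\geq1$.
\begin{enumerate}
 \item If $\alpha<2$, there is a ring game in which every coalition structure is $\alpha$-blocked by a lottery.
 \item If $\alpha<2\cos(\pi/7)=1.8019\dots$, there is a ring game with an empty $\alpha$-core.
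\end{enumerate}
\end{theorem}
\begin{proof}
For the first statement, choose $t\geq2$ with $2-2^{1-t}>\alpha$ and consider $R(2^t+1,1/2)$. Suppose that $t$ consecutive players share a coalition. As this coalition is not $N$, we can extend the interval backwards to a head $j$. Then $\rho_j\geq2-2^{1-t}$, and Lemma~\ref{lem:ring} applies.

Otherwise, each player $i$ misses one of $i+1,\dots,i+t-1$ and has distance at least $2^{1-t}$. Draw one of the coalitions $N\setminus\{j\}$ uniformly at random. Conditioned on being a member, a player has expected distance $\frac1{n-1}\sum_{h=1}^{n-1}2^{-h}<2^{-t}$. Thus, this lottery $\alpha$-blocks.

For the second statement, let $\beta=2\cos(\pi/7)$ and $x=1/\beta$. From $\beta^3-\beta^2-2\beta+1=0$ we obtain $\beta=1+x+x^3+x^5+\cdots$. Since $x+x^2<1$, we also have
\begin{equation}\label{eq:tail}
 x^g\geq x^{g+1}+x^{g+3}+x^{g+5}+\cdots\quad\text{for all } g.
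\end{equation}
Choose an odd $n\geq5$ with $1+x+x^3+\dots+x^{n-2}>\alpha$ and consider $R(n,x)$. Merging coalitions increases no distance, so it suffices to block structures with exactly two coalitions. These divide the ring into an even number of \emph{runs}, i.e., maximal intervals within one coalition. By Lemma~\ref{lem:ring}, we need a head $j$ with $\rho_j>\alpha$.

If a run has length at least three, its head satisfies $\rho_j\geq1+x+x^2\geq\beta$ by~\eqref{eq:tail}. Otherwise, since $n$ is odd, the number of runs of length one is odd, and so is the number of runs of length two. Hence, some run of length two, with head $j$, is followed by an odd number $u$ of runs of length one before the next run of length two begins. If that next run is the same run again, then $n=u+2$ and $\rho_j=1+x+x^3+\dots+x^{n-2}>\alpha$. If not, then it belongs to $\Gamma(j)$, and
\[
 \rho_j\geq1+x+x^3+\dots+x^{u+2}+x^{u+3}\geq\beta
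\]
by~\eqref{eq:tail}.
\end{proof}

\section{Computation}\label{sec:algo}
The proof of Theorem~\ref{thm:main} does not provide an efficient algorithm. In this section we obtain weaker factors in polynomial time. All games are unconstrained and have rational weights.

\subsection{Few Known Players}
Let $\delta_{i,\infty}(C)$ be the largest weight of a missing friend or present enemy of $i$, or $0$ if there is none. For this distance, an exactly stable outcome can be found by merging strongly connected components, in the spirit of \citet{AR04} and \citet{DBHS06}.

\begin{proposition}\label{prop:max}
A structure in the core for the distances $\delta_{i,\infty}$ exists and can be computed in polynomial time. It lies in the $d$-core for the additive distances.
\end{proposition}
\begin{proof}
For a structure $\Gamma$, let $\theta_i=\delta_{i,\infty}(\Gamma(i))$, and let $H$ consist of the friendship arcs $(i,j)$ with $w_{ij}\geq\theta_i$. A coalition $S$ blocks with respect to $\delta_{i,\infty}$ if and only if no arc of $H$ leaves $S$, and each $i\in S$ has $\theta_i>0$ and no enemy $j\in S$ with $w_{ij}\geq\theta_i$. A blocking coalition thus contains a strongly connected component of $H$ without outgoing arcs, and this component blocks as well.

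We start with the singletons and let such a blocking component deviate as long as there is one. We maintain that each coalition of $\Gamma$ is strongly connected in $H$. A blocking component is then a union of at least two coalitions. Its deviation increases no $\theta_i$, so $H$ loses no arcs and the invariant is preserved. After at most $n-1$ steps, no coalition blocks. The last claim follows from $\delta_{i,\infty}\leq\delta_i\leq d\,\delta_{i,\infty}$.
\end{proof}

\subsection{Many Known Players}
We first reduce to games whose friendship graph is strongly connected. Regard each component $K_k$ as a game of its own, with distances $\delta_i'$ that ignore all players outside $K_k$. Let $\Gamma$ be a union of $\alpha$-core structures of these games. Suppose that $S$ $\alpha$-blocks $\Gamma$, and let $T=S\cap K_k$ be non-empty with $k$ least. For $i\in T$, the friends outside $K_k$ belong to neither $S$ nor $\Gamma(i)$. If $o_i$ is their total weight, then
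\[
 \alpha\bigl(o_i+\delta_i'(T)\bigr)\leq\alpha\,\delta_i(S)<\delta_i(\Gamma(i))=o_i+\delta_i'(\Gamma(i)).
\]
So $T$ $\alpha$-blocks in the game on $K_k$, a contradiction.

From now on, let the friendship graph be strongly connected and $n\geq2$. Besides the friendship arcs, we use an \emph{enemy arc} $(i,j)$ for each $j\in N_i^-$. Each arc has the \emph{load} $c_{ij}=\pi_iw_{ij}$. Let $\cost(S)=\sum_{i\in S}\pi_i\delta_i(S)$, and let $\partial S$ be the set of friendship arcs with exactly one end in $S$. By Lemma~\ref{lem:balance},
\begin{equation}\label{eq:cost}
 \cost(S)=\tfrac12\,c(\partial S)+\sum_{i\in S}\ \sum_{j\in N_i^-\cap S}c_{ij}.
\end{equation}
Let $\Lambda=\lceil\ln(2n+1)\rceil$ and $\gamma=48\Lambda$. For a vector $\mu$ we write $\mu(S)=\sum_{i\in S}\mu_i$.

\begin{lemma}\label{lem:oracle}
Given a non-negative rational vector $(\mu_i)_{i\in N}$, we can in polynomial time either find a coalition $S$ with $\mu(S)>4\cost(S)$ or correctly report that $\mu(S)\leq\gamma\cost(S)$ for all $S$.
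\end{lemma}
\begin{proof}
We may assume $\mu\neq0$. Consider the linear program with non-negative variables $z_i$ for the players, $\ell_{ij}$ for the pairs of players, and $y_{ij}$ for the enemy arcs. It requires that $\ell$ is a pseudometric and that
\[
 \sum_i\mu_iz_i=1,\qquad \lvert z_i-z_j\rvert\leq\ell_{ij},\qquad y_{ij}\geq z_i-\ell_{ij}.
\]
It minimizes $L=L^++L^-$, where $L^+=\frac12\sum c_{ij}\ell_{ij}$ ranges over the friendship arcs and $L^-=\sum c_{ij}y_{ij}$ over the enemy arcs.

For $\mu(S)>0$, let $z_i=1/\mu(S)$ on $S$ and $z_i=0$ elsewhere, $\ell_{ij}=\lvert z_i-z_j\rvert$, and $y_{ij}=\min\{z_i,z_j\}$. This solution is feasible and, by~\eqref{eq:cost}, has the value $\cost(S)/\mu(S)$. So if the optimum is at least $1/\gamma$, we can give the report. Otherwise, we round an optimal solution with $L<1/\gamma$ as follows.

Start with $U=N$. While some player in $U$ has a positive $z$-value, choose $v\in U$ with the largest value $h=z_v$. Let $B(s)=\{i\in U\mid\ell_{vi}\leq s\}$, and let $\cut(s)$ be the load of the friendship arcs between $B(s)$ and $U\setminus B(s)$. Let $\vol(s)$ be $1/(\gamma n)$ plus the sum of $c_{ij}\ell_{ij}$ over the friendship arcs within $U$ that have an end in $B(s)$. We claim that some $s\in[0,h/4)$ satisfies
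\begin{equation}\label{eq:region}
 h\cut(s)\leq4\Lambda\vol(s).
\end{equation}
To see this, let $f(s)=1/(\gamma n)+\int_0^s\cut(s')\,ds'$. By the triangle inequality, an arc $(i,j)$ is cut for an interval of radii of length at most $\ell_{ij}$. Therefore,
\[
 f(s)\leq\vol(s)\leq\frac1{\gamma n}+2L^+<\frac{2n+1}{\gamma n}.
\]
If~\eqref{eq:region} always failed, we would have $f'(s)>(4\Lambda/h)f(s)$ for all but finitely many $s\in[0,h/4)$. This would imply $f(h/4)\geq e^\Lambda/(\gamma n)\geq(2n+1)/(\gamma n)$, a contradiction. We find a ball satisfying~\eqref{eq:region} by trying the at most $n$ different ones, remove it from $U$, and continue.

This produces disjoint balls $B_1,B_2,\dots$ with values $h_1\geq h_2\geq\cdots$. Each player $i$ with $z_i>0$ lies in a ball $B_k$ with $h_k\geq z_i$. Hence, $\sum_kh_k\,\mu(B_k)\geq1$.

It remains to bound the costs. The volumes of the chosen balls add up to at most $1/\gamma+2L^+$. An arc in some $\partial B_k$ is counted in the cut of the first ball that contains one of its ends. It lies on the boundary of at most one further ball, whose value is not larger. By~\eqref{eq:region},
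\[
 \sum_kh_k\cdot\tfrac12\,c(\partial B_k)\leq4\Lambda\,(1/\gamma+2L^+).
\]
An enemy arc $(i,j)$ within $B_k$ has $z_i\geq3h_k/4$ and $\ell_{ij}\leq h_k/2$, and thus $y_{ij}\geq h_k/4$. With~\eqref{eq:cost} we obtain
\[
 \sum_kh_k\cost(B_k)\leq\frac{4\Lambda}\gamma+8\Lambda L^++4L^-<\frac{12\Lambda}\gamma=\frac14.
\]
Consequently, some ball satisfies $\mu(B_k)>4\cost(B_k)$.
\end{proof}

The numbers $\pi_i$ can differ by exponential factors, so repeatedly decreasing the potential need not be efficient. We therefore handle the arcs in phases of decreasing load.

\begin{theorem}\label{thm:algo}
Given an unconstrained game with additive distances and rational weights, a coalition structure in the $192\lceil\ln(2n+1)\rceil$-core can be computed in polynomial time.
\end{theorem}
\begin{proof}
As shown above, we may assume that the friendship graph is strongly connected and that $n\geq2$. Let $m\geq2$ be the number of arcs. A friendship arc is \emph{violated} if its ends are in different coalitions, and an enemy arc is violated if they are in the same one. We start with the singletons and with all arcs unmarked. As long as there is an unmarked violated arc, we run the next phase $t=1,2,\dots$ as follows.
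\begin{enumerate}
 \item Let $\tau_t$ be the largest load of an unmarked violated arc. Throughout the phase, an arc is \emph{active} if it is unmarked, is currently violated, and has load greater than $\tau_t/m$.
 \item Let $\mu_i$ be the total load of the active arcs leaving $i$, and apply Lemma~\ref{lem:oracle}. If it returns a coalition, let this coalition deviate and repeat this step.
 \item Otherwise, let $\mu^t=\mu$ and mark all active arcs.
\end{enumerate}

We first bound the running time. At the start of phase $t$, the active arcs have total load at most $m\tau_t$. When $S$ deviates, the active arcs with their tail in $S$ have load $\mu(S)$ before and at most $\cost(S)$ afterwards. Any other arc that becomes active is a friendship arc entering $S$. By Lemma~\ref{lem:balance}, these arcs have load at most $\cost(S)$ in total. So the active load drops by at least $\mu(S)-2\cost(S)>\mu(S)/2$. Since $\mu(S)$ is positive, it exceeds $\tau_t/m$. A phase thus has at most $2m^2$ deviations. At its end, for all coalitions $S$,
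\begin{equation}\label{eq:phase}
 \mu^t(S)\leq\gamma\cost(S)\quad\text{and}\quad\mu^t(S)\leq m\tau_t.
\end{equation}
Moreover, $\tau_{t+1}\leq\tau_t/m$ if there is a further phase. As each $\tau_t$ is the load of an arc, there are at most $m$ phases.

Now let $\Gamma$ be the final structure and $S$ any coalition. All violated arcs are marked, so $\sum_{i\in S}\pi_i\delta_i(\Gamma(i))\leq\sum_t\mu^t(S)$. If the latter sum is positive, let $q$ be the first phase with $\mu^q(S)>0$. Then $\tau_q/m<\mu^q(S)\leq\gamma\cost(S)$. For $g\geq3$, it follows from~\eqref{eq:phase} that
\[
 \mu^{q+g}(S)\leq m^{1-g}\tau_q\leq m^{2-g}\gamma\cost(S).
\]
These terms add up to at most $\gamma\cost(S)$. Each of the phases $q$, $q+1$, and $q+2$ contributes at most $\gamma\cost(S)$ as well. In all cases,
\[
 \sum_{i\in S}\pi_i\,\delta_i(\Gamma(i))\leq4\gamma\sum_{i\in S}\pi_i\,\delta_i(S).
\]
Hence, $S$ does not $4\gamma$-block $\Gamma$, and $4\gamma=192\Lambda$.
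\end{proof}

\section{Conclusion and Future Work}
We have shown that measuring dissatisfaction by an additive distance leads to a general guarantee of group stability. Every additively separable game, and in particular every Kendall-tau game, has a Pareto-optimal outcome in the $2$-core, and $2$ is the exact factor from which on deviations always converge.

The main open question is the least factor for which the $\alpha$-core of an unconstrained game is always non-empty. We have only located it between $\varphi$ and $2$. It is also open whether some constant factor can be achieved in polynomial time. Furthermore, our outcomes are only guaranteed to be individually rational up to the factor~$2$, and it would be interesting to know whether exact individual rationality is compatible with a constant factor for groups. Finally, one may ask whether such a factor exists for ordinal distances that are not additive over the missing friends.

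\end{document}
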